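# Efficient Posterior Sampling for Two-Dimensional Images Drawn from an Attractive Prior and Degraded by Independent Noise

Claude

*Autonomous unpublished manuscript*

Keywords: Bayesian image restoration; Markov random fields; Gibbs sampler; decay of correlations

## Abstract

*We study the posterior distribution of a two-dimensional multicolor image that is drawn from a Markov random field prior and then degraded by independent noise. The prior may have any attractive pairwise interactions of finite range, such as linear site interactions. The noise may be arbitrarily strong, provided that some statistic of an observation has a mean that increases strictly with the true intensity. We prove that expected posterior correlations decay exponentially, at a rate that depends only on the noise and on the range of the interactions. For bounded interactions of any strength and a fixed number of colors, we prove that with high probability over the observed image the Gibbs sampler on $m$ pixels mixes in $\exp(O(\sqrt{\ln m\,\ln\ln m}))$ sweeps. Exact posterior samples, and all posterior marginals to any fixed accuracy, can then be computed in expected time $m^{1+o(1)}$.*

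# 1 Introduction

In the Bayesian approach to image restoration of Geman and Geman (1984), the true image is drawn from a Markov random field (MRF) and observed through noise. All inference rests on the posterior distribution. Its mode is the maximum *a posteriori* (MAP) estimate. Greig *et al.* (1989) computed the mode by a minimum cut for two colors. Boykov, Veksler and Zabih (1998) did so for any number of colors, with linear site interactions and arbitrary independent noise.

The mode gives no measure of uncertainty, and it need not minimize the expected number of wrong pixels. For these purposes one needs posterior marginals or samples (Marroquin *et al.*, 1987), which appear much harder to obtain. On general graphs, even the two-color problem is as hard as approximately counting independent sets in bipartite graphs (Goldberg and Jerrum, 2007). The best worst-case bound we know for $m$ binary variables is $\exp(\tilde O(m^{1/3}))$, due to Liu and Yin (2026). On the image grid, the Gibbs sampler can need $\exp(\Omega(\sqrt m))$ steps.

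Several authors have obtained positive results under further assumptions. Frigessi *et al.* (1997) and Gibbs (2000) proved fast convergence in regimes such as weak interactions or low noise. Rebeschini and van Handel (2015) showed, for binary monotone fields, that the posterior inherits qualitative mixing from the prior. El Alaoui and Montanari (2019) proved that local estimators have asymptotically optimal average error on amenable graphs when some labels are revealed. These results do not give fast posterior sampling when the prior and the noise are both strong, which is when restoration depends most on the prior.

We treat this case for attractive priors in two dimensions, assuming that the observed image is generated by the model. The noise must admit a statistic whose mean increases strictly with the true intensity. There are two main results.

* Expected posterior correlations decay exponentially, uniformly over all attractive pairwise priors of a given range (Theorem 1). The prior may be nonhomogeneous, critical or strongly ordered.
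* If the interactions are bounded by any constant and the number of colors is fixed, then with high probability the Gibbs sampler mixes in $m^{o(1)}$ sweeps (Theorem 3). Exact posterior samples can therefore be drawn in nearly linear time.

The proofs rest on one observation. A long-range correlation requires a long path of pixels that could plausibly all be brighter or all be darker. There are too many paths to test each one against the data. In the plane, however, they can be grouped into few enough thin tubes that the total observed brightness of each tube settles the question.

Section 2 states the model. Section 3 constructs the tubes and proves the decay of correlations. Section 4 analyzes the Gibbs sampler, and section 5 gives examples and limitations.

# 2 Bayesian image restoration

Let $\mathcal P\subset\mathbb Z^2$ be any set of $m$ pixels, and let $\mathcal L=\{1,\dots,k\}$ be the labels. Distances are in the maximum norm, and $B(p,r)$ is the set of pixels within distance $r$ of $p$. Neighboring pixels, also called *edges*, are at distance at most a positive integer $\rho$. Each pixel thus has fewer than $D=(2\rho+1)^2$ neighbors. The neighborhood graph need not be planar.

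The true image $F$ has the prior distribution

$$\Pr(F=f)\propto\exp\Big(-\sum_{\{p,q\}}V_{(p,q)}(f_p,f_q)-\sum_pV_p(f_p)\Big),$$

with one real-valued potential for each edge and each pixel. The $V_p$ are arbitrary. We assume that every edge potential $V$ is *attractive*:

$$\kappa(x,x';y,y'):=V(x,y')+V(x',y)-V(x,y)-V(x',y')\ \ge\ 0\qquad(x\ge x',\ y\ge y').\tag{1}$$

Any convex function of $x-y$ qualifies, including the linear interaction $u_{\{p,q\}}|x-y|$ with $u_{\{p,q\}}\ge0$. The quantity $\kappa$ is the sum of its values on the unit squares of $[x',x]\times[y',y]$, so it grows with this rectangle.

Given $F$, the observations $I_p$ are independent, with densities $g(\cdot,F_p)$. We assume that there are a real function $\phi$ and a number $\sigma\ge1$ such that $\psi(l)=\mathrm E[\phi(I_p)\mid F_p=l]$ satisfies

$$\psi(l+1)-\psi(l)\ge1,\qquad \mathrm E\big[e^{s(\phi(I_p)-\psi(l))}\mid F_p=l\big]\le e^{\sigma^2s^2/2}\quad(s\in\mathbb R).\tag{2}$$

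If any integrable statistic has a strictly increasing mean, then truncating and rescaling it gives (2) for some $\sigma$. Conditions (1) and (2) are assumed throughout.

Write $\mu$ for the posterior distribution given $I$. For $B\subset\mathcal P$ and a configuration $\zeta$, let $\mu_B^\zeta$ be the distribution on configurations equal to $\zeta$ outside $B$, with weights

$$\prod_{p\in B}g(I_p,f_p)e^{-V_p(f_p)}\prod_{\{p,q\}\cap B\ne\emptyset}e^{-V_{(p,q)}(f_p,f_q)}.$$

It depends only on the observations in $B$. Superscripts $+$ and $-$ stand for $\zeta\equiv k$ and $\zeta\equiv1$.

We use three standard facts. First, given $I$ and the values of $F$ outside $B$, the law of $F$ is $\mu_B^F$. In particular, if $f$ is drawn from $\mu$, then $(f,I)$ has the same law as $(F,I)$.

Second, (1) makes the conditional distribution of each label stochastically increasing in the other labels. Consequently $\mu_B^\zeta$ is stochastically increasing in $\zeta$ (Holley, 1974).

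Third, define the *excess brightness* of $f$ on a nonempty set $S$ by

$$Z_S(f)=\sum_{p\in S}\big(\psi(f_p)-\phi(I_p)\big).$$

Independence of the noise and (2) give, for $t>0$,

$$\Pr\big(|Z_S(F)|\ge t\mid F\big)\le2\exp\Big(-\frac{t^2}{2\sigma^2|S|}\Big).\tag{3}$$

# 3 Correlations in the posterior distribution

We first construct a test that the true image almost always passes. We then show that a long-range correlation makes posterior samples fail it. No bound on the potentials is needed in this section.

## 3.1 Brightness tests along paths

A *path of $N$ steps* is a sequence of distinct pixels $\gamma_0,\dots,\gamma_N$ in which consecutive pixels are at distance at most $\rho$. Let $b\ge2$ be the least integer such that

$$b\ \ge\ 1568\,\sigma^2\rho^2\big(2\ln(2b+3)+\ln(4b^2)+1\big),\tag{4}$$

and put

$$H=4b^2,\qquad N_0=b^H,\qquad \xi=\rho N_0.$$

These constants depend only on $\sigma$ and $\rho$.

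**Lemma 1** *For every pixel $p$ and every positive multiple $N$ of $N_0$, there is a family $\mathcal S$ of nonempty subsets of $B(p,\rho N)$ with the following properties. Every path of $N$ steps from $p$ has at least $N/2$ pixels in some $S\in\mathcal S$, and*

$$\sum_{S\in\mathcal S}\exp\Big(-\frac{N^2}{32\sigma^2|S|}\Big)\le e^{-N/N_0}.\tag{5}$$

PROOF: For $j=0,\dots,H-1$, put $n=b^{j+1}$ and $w=\rho b^j$. Consider all sequences $z_0=p,z_1,\dots,z_{N/n}$ in the lattice $p+w\mathbb Z^2$ whose consecutive terms are at distance at most $(b+1)w$. There are $(2b+3)^{2N/n}$ of them.

The *tube* of such a sequence consists of the pixels of $B(p,\rho N)$ within distance $3w$ of one of the points

$$z_t+\frac ib(z_{t+1}-z_t),\qquad0\le t<N/n,\quad0\le i<b.\tag{6}$$

Let $\mathcal S$ consist of all nonempty tubes, for all $j$. A tube at scale $j$ has size at most

$$\frac Nn\,b\,(6w+1)^2\le\frac{49\rho^2Nn}{b}.$$

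By (4), the contribution of scale $j$ to the sum in (5) is at most

$$\exp\Big(\frac Nn\Big(2\ln(2b+3)-\frac b{1568\sigma^2\rho^2}\Big)\Big)\le e^{-(N/n)(1+\ln H)}\le\frac{e^{-N/N_0}}H.$$

This proves (5).

Now fix a path from $p$. The *velocity* of an interval of indices $[s,t]$ is $(\gamma_t-\gamma_s)/(t-s)$. For $0\le j\le H$, divide $[0,N]$ into intervals of length $b^j$, and let $e_j$ be the average squared Euclidean norm of their velocities. Then $0\le e_j\le2\rho^2$.

The velocity of an interval of length $b^{j+1}$ is the mean of the velocities of its $b$ subintervals. Hence $e_j-e_{j+1}$ is the average, over the longer intervals, of the variance of these $b$ velocities. Since the differences telescope, some $j<H$ has

$$e_j-e_{j+1}\le\frac{2\rho^2}H=\frac{\rho^2}{2b^2}.$$

For this $j$, at least half of the intervals of length $n=b^{j+1}$ have variance at most $\rho^2/b^2$. If $[s,s+n]$ is one of them, the Cauchy–Schwarz inequality gives

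$$\Big\|\gamma_{s+ib^j}-\gamma_s-\frac ib(\gamma_{s+n}-\gamma_s)\Big\|_2\le b^j\cdot b\cdot\frac\rho b=w\qquad(0\le i<b).$$

Every pixel of a subinterval is within distance $w$ of the first pixel of that subinterval.

Choose $z_t$ to be a nearest lattice point to $\gamma_{tn}$. Rounding moves a point by at most $w/2$, so this sequence is among those counted above. Each of $\gamma_s,\dots,\gamma_{s+n-1}$ is within $3w$ of a point in (6). The pixels of the path are distinct, so the tube contains at least $N/2$ of them. ■

We say that $f$ *fails the $(p,N)$ test* if $|Z_S(f)|\ge N/4$ for some $S\in\mathcal S$. The test involves only labels and observations in $B(p,\rho N)$. By (3) and (5),

$$\Pr(F\text{ fails the }(p,N)\text{ test}\mid F)\le2e^{-N/N_0}.\tag{7}$$

Finding a scale at which a path is mostly straight is the familiar method of coarse differentiation; see, for example, Eskin *et al.* (2012). The dimension enters through the size of a tube. In the plane, each straight piece contributes order $b$ to the exponent in (5), at every scale, while specifying the piece costs only order $\ln b$.

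## 3.2 Cluster formulation

We use the two-copy cluster representation of Redner *et al.* (1998), in the form for ordered labels that Sheffield (2005) calls cluster swapping.

Fix the observations, a set $B$, and configurations $\zeta\ge\zeta'$. Draw $f\sim\mu_B^\zeta$ and $f'\sim\mu_B^{\zeta'}$ independently. The *sign* of a pixel $p$ is the sign of $f_p-f'_p$. Let $\overline f$ and $\underline f$ be the pixelwise maximum and minimum of $f$ and $f'$.

Consider each edge $\{p,q\}$ that meets $B$ and whose ends have the same nonzero sign. Independently, declare it *open* with probability $1-e^{-\kappa}$, where $\kappa=\kappa(\overline f_p,\underline f_p;\overline f_q,\underline f_q)$. All other edges are closed.

A *cluster* is a connected component of the pixels of nonzero sign under the open edges. Each cluster has a single sign. It is *anchored* if it contains a pixel outside $B$, and *free* otherwise.

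**Lemma 2** *Given $\overline f$, $\underline f$ and the open edges, the anchored clusters are positive, and the signs of the free clusters are independent and uniform.*

PROOF: Anchored clusters are positive because $\zeta\ge\zeta'$.

The product of the single-pixel factors of $f$ and $f'$ does not depend on the signs. Neither does the factor of an edge with an end of sign zero. For any other edge meeting $B$, let $W$ be the product of its factors in $f$ and $f'$ when the two signs agree. By (1), this product is $We^{-\kappa}$ when they disagree.

In the joint distribution, a closed edge therefore has weight $We^{-\kappa}$ for either choice of signs. An open edge has weight $W(1-e^{-\kappa})$ if the signs agree, and zero otherwise. Thus all assignments of signs to the free clusters have equal weight. ■

**Lemma 3** *Let $N$ be a positive multiple of $N_0$ with $B(p,\rho N)\subset B$. For fixed observations,*

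$$\Pr(\text{an open path of }N\text{ steps starts at }p)\le2\Pr(f\text{ fails})+2\Pr(f'\text{ fails}),$$

*where failure refers to the $(p,N)$ test.*

PROOF: Condition as in Lemma 2, and suppose that such a path exists. Choose a tube $S$ containing at least $N/2$ of its pixels. Writing $s_K$ for the sign of a cluster $K$, we have

$$Z_S(f)-Z_S(f')=\sum_Ks_Ka_K,\qquad a_K=\sum_{q\in K\cap S}\big(\psi(\overline f_q)-\psi(\underline f_q)\big)\ge|K\cap S|.$$

The cluster of $p$ has $a_K\ge N/2$.

If this cluster is free, then whatever the other signs are, one of its two signs makes the sum at least $N/2$ in absolute value. If it is anchored, the anchored clusters contribute at least $N/2$, and the contribution of the free clusters is symmetric about zero. In both cases $|Z_S(f)-Z_S(f')|\ge N/2$ with conditional probability at least $1/2$. When this happens, $f$ or $f'$ fails. ■

## 3.3 Decay of correlations

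**Theorem 1** *Let $F$ be drawn from any prior of range $\rho$ satisfying (1), and observed through noise satisfying (2). For sets of pixels $A,A'$ at distance $d$,*

$$\mathrm E\,\sup_{u,v}\big|\mathrm{Cov}\big(u(F_A),v(F_{A'})\mid I\big)\big|\ \le\ 11\,|A|\,e^{-d/\xi},$$

*where $u$ and $v$ range over functions with values in $[0,1]$.*

PROOF: The claim is trivial if $d<\xi$. Otherwise take $B=\mathcal P$ and $N=N_0\lfloor d/\xi\rfloor$. For fixed observations, the covariance equals

$$\tfrac12\,\mathrm E\big[(u(f_A)-u(f'_A))(v(f_{A'})-v(f'_{A'}))\big].$$

All clusters are free. If none meets both $A$ and $A'$, reversing the signs of those that meet $A$ negates this product. By Lemma 2, the absolute covariance is therefore at most half the probability that some cluster meets both sets.

Such a cluster contains an open path of $N$ steps from a pixel of $A$. Both $(f,I)$ and $(f',I)$ have the law of $(F,I)$. Averaging Lemma 3 over $I$ and using (7) gives the bound

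$$\tfrac12|A|\cdot8e^{-N/N_0}\le4e\,|A|\,e^{-d/\xi}.\qquad■$$

The closest results of this kind are those of Ding and Xia (2021) and Aizenman *et al.* (2020). They prove exponential decay for the homogeneous two-dimensional Ising model in an independent Gaussian field. They also study long paths of disagreement, using the tortuosity theorem of Aizenman and Burchard (1999). In our setting the field is generated by the true image and can have long-range dependence. The argument uses instead the fact that a posterior sample must pass the same tests as the true image. This is why the bound is uniform over priors.

# 4 Bounded site interactions

We now assume that every edge potential takes values in $[0,J]$, for some constant $J\ge1$. The single-pixel potentials and the likelihoods remain unrestricted. Changing one label of $\zeta$ then changes the probability under $\mu_B^\zeta$ of any event on $B$ by a factor of at most $e^{2DJ}$.

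Theorem 1 concerns typical configurations, while a sampler may start from an atypical one. We first extend the decay to the extreme boundary conditions.

## 4.1 The influence of the boundary

Apply the construction of section 3.2 to $\mu_B^+$ and $\mu_B^-$. For fixed observations and $p\in B$, let $\theta(p,B)$ be the probability that $p$ lies in an anchored cluster. By Lemma 2,

$$0\le\mu_B^+(f_p\ge l)-\mu_B^-(f_p\ge l)\le\theta(p,B)\qquad(l\in\mathcal L).\tag{8}$$

We abbreviate $\theta(p,B(p,r))$ to $\theta(p,r)$.

**Theorem 2** *For edge potentials with values in $[0,J]$, there is a constant $C=C(\rho,\sigma,J)$ such that for every pixel $p$ and positive integer $r$,*

$$\mathrm E\big[\theta(p,r)\ \big|\ F\text{ and }I\text{ outside }B(p,r)\big]\le Ce^{-r/(16\xi)}.$$

PROOF: Put $B=B(p,r)$. All probabilities in this proof are conditional on $F$ and $I$ outside $B$. We may assume $r\ge2\xi$. Use the $(p,N)$ test with $N=N_0\lfloor r/(2\xi)\rfloor$, and put $\alpha=1/(8\xi)$. The test involves only $B(p,\lfloor r/2\rfloor)$, and (7) gives

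$$\Pr(F\text{ fails})\le6e^{-4\alpha r}.\tag{9}$$

If $p$ lies in an anchored cluster, an open path of $N$ steps starts at $p$. By Lemma 3, it suffices to show that samples from $\mu_B^+$ and $\mu_B^-$ fail with probability $O(re^{-\alpha r})$. We treat $f\sim\mu_B^+$; the other case is symmetric. By monotonicity we may couple $f$ with the true image so that $f\ge F$.

For $0\le j<M=\lfloor r/(2\rho)\rfloor$, put $r_j=\lfloor r/2\rfloor+j\rho$ and define

$$B_j=B(p,r_j),\qquad A_j=B(p,r_j+\rho)\setminus B_j.$$

The rings $A_j$ are disjoint subsets of $B$. Put $h=\alpha r/(2DJ)$. We first show that $f$ and $F$ usually differ at fewer than $h$ pixels of some ring.

Since $f\ge F$, the number of differences in $B$ is at most $Z_B(f)-Z_B(F)$. Only $O(r)$ pixels outside $B$ have neighbors in $B$. Hence, as distributions of the labels in $B$, we have $\mu_B^+\le e^{C_1r}\mu_B^F$ for a constant $C_1$. By (3),

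$$\Pr\big(Z_B(f)-Z_B(F)\ge Mh\big)\le2(e^{C_1r}+1)\exp\Big(-\frac{(Mh)^2}{8\sigma^2(2r+1)^2}\Big).\tag{10}$$

The product $Mh$ has order $r^2$, so this is $O(e^{-\alpha r})$. Outside this event, some ring has fewer than $h$ differences.

Next let $\varepsilon_j(\zeta)$ be the probability, for the given observations, that a sample from $\mu_{B_j}^\zeta$ fails the test. It depends on $\zeta$ only through $A_j$. The expectation of $\varepsilon_j(F)$ is the probability in (9). Markov's inequality gives

$$\Pr\big(\varepsilon_j(F)>e^{-2\alpha r}\text{ for some }j\big)\le6Me^{-2\alpha r}.\tag{11}$$

Outside the events in (10) and (11), some $j$ satisfies

$$\varepsilon_j(f)\le e^{2DJh}\varepsilon_j(F)\le e^{-\alpha r}.$$

For each fixed $j$, conditioning on $I$ and on $f$ outside $B_j$ shows that

$$\Pr\big(f\text{ fails and }\varepsilon_j(f)\le e^{-\alpha r}\big)\le e^{-\alpha r}.$$

Summing over $j$ and adding (10) and (11) proves the required bound. ■

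The posterior probability $\mu(f_p\ge l)$ lies between the two probabilities in (8). A window of radius $O(\ln(1/\epsilon))$ therefore determines it with expected error at most $\epsilon$. The two boundary conditions also certify the error for the image actually observed.

## 4.2 Small windows

We run the Gibbs sampler in continuous time. Each pixel is updated at the times of an independent Poisson process of rate one, by drawing its label from the conditional distribution given the others. A unit of time is called a *sweep*.

The next lemma is a version of the standard cutwidth bound (see Berger *et al.*, 2005). We include a proof because our likelihoods may be arbitrarily small or zero.

**Lemma 4** *There is a constant $C=C(\rho,J)$ with the following property. For $|B|=n\ge1$, any $\zeta$, and $0<\eta<1$, the Gibbs sampler for $\mu_B^\zeta$ is within total variation distance $\eta$ of equilibrium after time $e^{C\sqrt n}\ln(2/\eta)$, from any initial labels.*

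PROOF: Absorb the single-pixel factors and the edges leaving $B$ into probability distributions $\nu_p$. The target is

$$\pi(f)\propto\prod_{p\in B}\nu_p(f_p)\prod_{\{p,q\}\subset B}e^{-V_{(p,q)}(f_p,f_q)}.$$

Its support is a product set. Every conditional probability of a label $l$ at $p$ is within a factor $e^{DJ}$ of $\nu_p(l)$.

Divide the plane into horizontal bands of height $\lceil\sqrt n\rceil$. Averaging over their offset shows that for some offset at most $D\rho\sqrt n$ edges of $B$ join different bands. Order the pixels by band, then by column, then by row. At most

$$w=D\rho\sqrt n+D(\rho+1)\lceil\sqrt n\rceil$$

edges join any initial segment of this order to the rest of $B$.

Connect each pair $f,f'$ in the support by changing labels in this order. Suppose that the route uses a transition $z\to z'$ at pixel $p$. Let $\tilde z$ equal $f$ before $p$, and $f'$ from $p$ onward. Given the transition, $\tilde z$ determines $f$ and $f'$. Moreover,

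$$\tilde z_p=z'_p,\qquad\pi(f)\pi(f')\le e^{2Jw}\pi(z)\pi(\tilde z).$$

The sum of $\pi(f)\pi(f')$ over routes through this transition is thus at most $e^{2J(w+D)}\pi(z)$ times its rate. Routes have at most $n$ transitions. Applying Cauchy–Schwarz along each route bounds the inverse spectral gap by $\tau=ne^{2J(w+D)}$.

By time $\ln(2n/\eta)$, every pixel has been updated except with probability $\eta/2$. Condition on update times for which this holds. Considering the last update of each pixel, the probability of any $f$ is at most

$$e^{DJn}\prod_p\nu_p(f_p)\le e^{2DJn}\pi(f).$$

After a further time $t$, the total variation distance is at most $e^{DJn-t/\tau}$. Take $t=\tau(DJn+\ln(2/\eta))$. ■

Square windows that work at every pixel may need radius of order $\ln m$, for which Lemma 4 gives only a polynomial bound. We obtain smaller windows by adapting their shape to the observations. From now on fix $a>0$, and let constants depend on $\rho,\sigma,J,k$ and $a$.

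**Lemma 5** *For sufficiently large $m$, with probability at least $1-m^{-a}/2$, every pixel $p$ lies in a set $B_p$ such that*

$$|B_p|\le C\ln m\,\ln\ln m,\qquad\theta(p,B_p)\le(\ln m)^{-3}.$$

PROOF: Put $c=1/(16\xi)$ and $\ell=\lceil(10/c)\ln\ln m\rceil$. We may assume $\ell\ge\rho$. Tile $\mathbb Z^2$ by square blocks of side $\ell$, each adjacent to the eight around it. Call a block *bad* if it contains a pixel $q$ with $\theta(q,\ell)>e^{-c\ell/2}$.

This event depends only on observations in the surrounding $3\times3$ array of blocks. By Theorem 2, its conditional probability given $F$ and $I$ outside that array is at most $C\ell^2e^{-c\ell/2}\le e^{-c\ell/4}$. Among any $s$ blocks, at least $s/9$ have disjoint arrays. Successive conditioning shows that all $s$ are bad with probability at most $e^{-c\ell s/36}$.

Let $\mathcal C_p$ consist of the block of $p$ and all bad blocks connected to it through bad blocks. At most $64^s$ connected sets of $s+1$ blocks contain a given block, as one sees by walking around a spanning tree. Therefore, for large $m$,

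$$\Pr(|\mathcal C_p|>s)\le64^se^{-c\ell s/36}\le e^{-c\ell s/72}.$$

Take $s=\lceil72(a+2)\ln m/(c\ell)\rceil$. With the required probability, $|\mathcal C_p|\le s$ for all $p$. Let $B_p$ consist of the pixels in blocks within two steps of $\mathcal C_p$. Then $|B_p|\le25s\ell^2$, which gives the size bound.

Now fix the observations. If $p$ is in an anchored cluster for $B_p$, a positive open path joins it to the outside of $B_p$. The first pixel $q$ of this path outside the blocks of $\mathcal C_p$ lies in a block that is not bad. Also $B(q,\ell)\subset B_p$, and the path goes on to leave $B(q,\ell)$.

Given $f$ and $f'$, the probability that an edge is open with positive ends increases with $f$ and decreases with $f'$, because $\kappa$ grows with its rectangle. Condition on both configurations outside $B(q,\ell)$. By monotonicity, a positive open path from $q$ leaves $B(q,\ell)$ with probability at most $\theta(q,\ell)$. Summing over the possible $q$ gives

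$$\theta(p,B_p)\le|B_p|e^{-c\ell/2}\le|B_p|(\ln m)^{-5}\le(\ln m)^{-3}.\qquad■$$

## 4.3 Convergence and exact sampling

Couple all runs of the Gibbs sampler by using the same update times. At each update, all runs invert their conditional distribution functions at the same uniform random number. This coupling preserves the pixelwise order. Let $f^+(t)$ and $f^-(t)$ be the runs started from the constant images $k$ and $1$. Once these two agree, all runs agree.

**Theorem 3** *Fix $\rho,\sigma,J,k$ and $a>0$. There are constants $C$ and $m_0$ such that the following holds for every model of section 2 with $m\ge m_0$ pixels and edge potentials in $[0,J]$. With probability at least $1-m^{-a}$, the observed image is such that*

$$\Pr\big(f^+(T)\ne f^-(T)\mid I\big)\le\frac1m,\qquad T=\exp\big(C\sqrt{\ln m\,\ln\ln m}\big).$$

*For such an image and every positive integer $s$, the Gibbs sampler is within total variation distance $m^{-s}$ of the posterior after $sT$ sweeps, from any initial configuration.*

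PROOF: By Theorem 2 and Markov's inequality, we can choose $r=O(\ln m)$ so that $\theta(p,r)\le m^{-3}$ for all $p$, except with probability $m^{-a}/2$. Fix observations for which this and the conclusion of Lemma 5 hold. Put $\Lambda=(2r+1)^2$ and

$$\delta(t)=\max_p\mathrm E\big[f_p^+(t)-f_p^-(t)\big].$$

The run $f^+$ lies below the run that starts at $k$ and keeps the labels outside $B_p$ fixed at $k$. The corresponding lower bound holds for $f^-$. Apply Lemma 4 to these restricted runs with $\eta=1/m$, and use (8). For some $T_0=\exp(O(\sqrt{\ln m\ln\ln m}))$ and all large $m$, we obtain

$$\delta(T_0)\le k(\ln m)^{-3}+\frac{2k}m\le\frac1{4\Lambda}.\tag{12}$$

We next use the argument of Martinelli and Olivieri (1994) to show that

$$\delta(2t)\le\Lambda\,\delta(t)^2+km^{-3}.\tag{13}$$

Fix $p$, put $B=B(p,r)$, and let $\mathcal A$ be the event that $f^+(t)$ and $f^-(t)$ agree on $B$. Its complement has probability at most $\Lambda\delta(t)$. On that complement, bound the two runs by restarting them from the extreme images at time $t$. The later updates are independent of $\mathcal A$, so this case contributes at most $\Lambda\delta(t)^2$.

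On $\mathcal A$, both runs agree on $B$ with a coupled stationary run $z(t)$. Start two further runs at time $t$ from $z(t)$ on $B$, with the outside labels fixed at $k$ and at $1$. These runs are always ordered, and on $\mathcal A$ they enclose $f^+$ and $f^-$. The contribution of $\mathcal A$ is thus at most their expected difference at $p$.

The law of $z(t)$ on $B$ lies stochastically between $\mu_B^-$ and $\mu_B^+$. Hence the upper run stays stochastically below $\mu_B^+$, and the lower run stays above $\mu_B^-$. By (8), their expected difference is at most $k\theta(p,r)\le km^{-3}$. This proves (13).

Let $y_j=2\Lambda\delta(2^jT_0)$ and $\beta=4\Lambda km^{-3}$. For large $m$ we have $\beta\le1/2$. By (12) and (13), $y_0\le1/2$ and $y_{j+1}\le\max(y_j^2,\beta)$. Thus $y_j\le\max(2^{-2^j},\beta)$.

Choose $j$ with $2\log_2m\le2^j<4\log_2m$. Then $\delta(2^jT_0)\le m^{-2}$, and a union bound over pixels proves the first claim. The second follows by applying the first to $s$ consecutive independent time intervals. ■

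**Corollary 1** *Assume unit cost for real arithmetic, for drawing a uniform random number, and for evaluating the factors of the posterior. For the models and observed images of Theorem 3, an exact posterior sample can be drawn in expected time $m^{1+o(1)}$. All single-pixel posterior probabilities can be estimated within $\epsilon\in(0,1)$, with probability at least $1-1/m$, in expected time $m^{1+o(1)}\epsilon^{-2}$.*

PROOF: Use coupling from the past (Propp and Wilson, 1996). Run the two extreme chains from times $-1,-2,-4,\dots$ to time zero, reusing the randomness, until they agree at time zero. Their common value has exactly the stationary law.

By Theorem 3, each interval of length $T$ independently forces agreement with probability at least $1-1/m$. The expected number of updates is therefore $O(mT)$, and each takes constant time. By Hoeffding's inequality, $O(\epsilon^{-2}\ln m)$ independent samples suffice to estimate all $mk$ probabilities. ■

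In particular, taking the most frequent sampled label at each pixel restores the image almost optimally. Whenever the estimates are within $\epsilon$, the posterior error probability at every pixel is within $2\epsilon$ of the least possible. The samples are exact for every observed image; only the running time uses the assumption that the image comes from the model.

Slow relaxation caused by rare regions of a disordered system was analyzed by Cesi *et al.* (1997). For the Ising model in an independent random field, El Alaoui *et al.* (2023) derived polynomial-time sampling from decay of boundary influence. Theorem 3 assumes no mixing property of the prior or the posterior, since Theorem 2 supplies what is needed.

# 5 Examples and limitations

## 5.1 Noise models

Condition (2) covers the three noise models discussed by Boykov *et al.* (1998). For additive Gaussian noise of any variance, take $\phi(i)=i$.

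Suppose next that the true label is reported with probability $\epsilon$, and a uniformly chosen different label is reported otherwise. The mean observation is then affine in the true label, with slope $(k\epsilon-1)/(k-1)$. If instead each bit of the intensity is flipped independently with probability $\epsilon$, the slope is $1-2\epsilon$. In both cases (2) holds unless the observation is independent of the true label.

For two colors, (2) holds whenever the two noise distributions differ.

## 5.2 The number of sweeps

Theorem 3 cannot be improved to a polylogarithmic number of sweeps. Take two colors, and erase each pixel independently with probability $1/2$. Let $\mathcal P$ be a union of disjoint $L\times L$ squares, with $L=\lfloor\sqrt{(\log_2m)/2}\rfloor$ and $V_p=0$. Use a large constant nearest-neighbor weight within each square, and weight zero between squares.

Each square is completely erased with probability at least $m^{-1/2}$, so with probability tending to one some square is. Its posterior is the low-temperature Ising model with free boundary and zero field. The relaxation time of this model is at least $e^{cL}$ for some $c>0$ (Thomas, 1989). Thus $\exp(\Omega(\sqrt{\ln m}))$ sweeps can be necessary, and the exponent in Theorem 3 is optimal up to the factor $\sqrt{\ln\ln m}$.

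A single completely erased square of $m$ pixels needs $\exp(\Omega(\sqrt m))$ sweeps. The theorem therefore cannot hold for every observed image.

## 5.3 What is not covered

The constants are large. Our choice in (4) gives $\ln\xi=O(\sigma^4\rho^4\ln^3(2\sigma\rho))$, so the bounds do not predict running times at practical image sizes. The prior must be the one that generated the true image; in particular, its weights may not be chosen from the observations.

Two extensions remain open. The Potts prior with three or more colors violates (1), and its disagreement clusters need not change the total brightness. In three or more dimensions, the tubes of Lemma 1 are too large for (5) to hold.
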